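\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\la}{\leftarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\It}{\mathit{It}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\head}[1]{\par\vspace{8pt}\noindent{\bf #1:}}
\newcommand{\pf}{\par\noindent{\bf Proof:} }

\begin{document}

\begin{center}
{\Large\bf A Direct Proof of the Undecidability of\\[4pt]
Pattern Matching in Systems $F$ and $T$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{10pt}

We give a short proof of Dowek's theorem that pattern matching is undecidable
in Girard's system $F$ and in G\"odel's system $T$, with a single unknown of
type $\Nat$ and with solutions that may contain free variables. The unknown
occurs once, and iterates the transition of a counter machine. The proof needs
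neither Hilbert's tenth problem, nor the representation of primitive recursive
functions, nor a test that the solution is a numeral.

\section*{Introduction}

{\it Pattern matching} asks whether some instance of a term $a$ is convertible
to a closed term $b$. For simply typed terms, the problem is undecidable modulo
$\beta$ \cite{Loader} \cite{Dudenhefner} and decidable modulo $\beta\eta$
\cite{Stirling}. Dowek \cite{Dowek} showed that polymorphism or a recursor makes
it undecidable, already for one unknown of type $\Nat$.

His proof has three parts. The unsolvability of Hilbert's tenth problem gives
undecidable primitive recursive equations. The representation theorems for $F$
and $T$ turn these into matching equations. Finally, as a solution may be an
open term, a second equation is shown to hold only for numerals and is paired
with the first. One could replace Hilbert's problem by Kleene's normal form
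theorem, but the other two parts would remain.

We replace all three by one equation, which says: {\it the result of running a
machine for $x$ steps and then calling $z$ is $0$, whatever $z$ is}. If the
machine halts, any large numeral is a solution. If it does not, any value of
$x$, open or closed, runs out of steps and leaves a computation blocked on a
variable. For $F$ and $T$ we assume only the basic properties of reduction and
the undecidability of halting for counter machines.

The ingredients are classical. We read a machine as a tail recursive program,
as in \cite{Kobayashi} for instance, and use the finite approximations of its
fixed point. Our inspection of normal forms is a shortened form of the one in
\cite{Dowek}. Iterating a function by an unknown, and starting an iteration from
a variable, both occur in simply typed matching
\cite[Examples 2.10--2.13]{Dudenhefner}, where the latter serves, following
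\cite{Handbook}, as a separate test for numerals. What this note adds is an
equation that needs no such test.

\section{System $F$}

We use the notations of \cite{Dowek}: types are the terms of type $\Prop$,
substitution is written $t[x \la u]$ and conversion is written $\equiv$. We write
$(f^{n}~t)$ for $(f~\ldots~(f~t)\ldots)$ with $n$ occurrences of $f$.

\head{Theorem} (See \cite{GLT} \cite{Barendregt}.) On well-typed terms, reduction
preserves types, terminates and is confluent.

\head{Definition} Numerals and Iteration

Let $\Nat = \Pi P:\Prop.\,P \ra (P \ra P) \ra P$ and
\begin{align*}
\ov{n} &= \lambda P:\Prop.\,\lambda y:P.\,\lambda g:P \ra P.\,(g^{n}~y),\\
S &= \lambda r:\Nat.\,\lambda P:\Prop.\,\lambda y:P.\,\lambda g:P \ra P.\,
(g~(r~P~y~g)).
\end{align*}
For $u:\Nat$, $t:A$ and $f:A \ra A$, let $\It_{A}(u,t,f) = (u~A~t~f)$. Then
\begin{equation}\label{iter}
(S~\ov{n}) \equiv \ov{n+1}, \qquad \It_{A}(\ov{n},t,f) \equiv (f^{n}~t).
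\end{equation}

\head{Definition} Neutral Term

Variables are {\it neutral}, and $(v~t)$ is neutral whenever $v$ is.

\vspace{8pt}
A neutral term has only neutral reducts, while $\ov{0}$ is normal and not
neutral. So, by confluence, {\it no neutral term is convertible to $\ov{0}$}.

\section{The Representation of Counter Machines}

Apart from simply typed $\lambda$-calculus, this section uses only
(\ref{iter}).

\head{Definition} Counter Machine

A {\it machine} has two counters holding natural numbers, and instructions
numbered $1, \ldots, l$. With $i \in \{1,2\}$ and $1 \leq p,p' \leq l$, each
instruction is one of:
\begin{itemize}
\item $\mathsf{halt}$;
\item $\mathsf{inc}(i,p)$: increment counter $i$ and go to $p$;
\item $\mathsf{dec}(i,p,p')$: if counter $i$ is zero go to $p$, otherwise
decrement it and go to $p'$.
\end{itemize}
A {\it configuration} $(q,m_{1},m_{2})$ consists of an instruction number and the
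values of the counters. It is {\it final} if instruction $q$ is $\mathsf{halt}$,
and otherwise has exactly one successor. The {\it run} is the sequence of
successive configurations $c_{0} = (1,0,0), c_{1}, \ldots$, and the machine
{\it halts} if its run reaches a final configuration.

\head{Theorem} (Minsky \cite[Chapter 14]{Minsky}.) It is undecidable whether a
given machine halts.

\vspace{8pt}
To decrement we use a well-known predecessor. Let
$B = (\Nat \ra \Nat) \ra \Nat$ and, with $h$ of type $\Nat \ra \Nat$,
$$G = \lambda d:B.\,\lambda h.\,(h~(d~S)), \qquad
\Pred = \lambda r:\Nat.\,(\It_{B}(r,\lambda h.\ov{0},G)~\lambda y:\Nat.y).$$
The term $G$ sends $\lambda h.\ov{0}$ to $\lambda h.(h~\ov{0})$ and
$\lambda h.(h~\ov{n})$ to $\lambda h.(h~\ov{n+1})$, so
$(\Pred~\ov{n+1}) \equiv \ov{n}$.

\head{Definition} Transition Term of a Machine

Let $\pi_{q} = \lambda y_{1}:\Nat \ldots \lambda y_{l}:\Nat.\,y_{q}$, let $Q$ be
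the common type of these projections, and let
$A = Q \ra \Nat \ra \Nat \ra \Nat$. For a term $k:A$ and a configuration
$c = (q,m_{1},m_{2})$, we abbreviate $(k~\pi_{q}~\ov{m_{1}}~\ov{m_{2}})$ to
$(k~\ov{c})$. The closed term $\Step:A \ra A$ is
$$\Step = \lambda k:A.\,\lambda s:Q.\,\lambda r_{1}:\Nat.\,\lambda r_{2}:\Nat.\,
(s~t_{1}~\ldots~t_{l})$$
where, writing $J_{p}$ for $(k~\pi_{p}~r_{1}~r_{2})$, the term $t_{q}$ is given by
instruction $q$:
$$t_{q} = \begin{cases}
\ov{0} & \text{for } \mathsf{halt},\\
J_{p}[r_{i} \la (S~r_{i})] & \text{for } \mathsf{inc}(i,p),\\
\It_{\Nat}(r_{i},\,J_{p},\,\lambda y:\Nat.\,J_{p'}[r_{i} \la (\Pred~r_{i})])
& \text{for } \mathsf{dec}(i,p,p').
\end{cases}$$

\head{Proposition} Let $k$ be any term of type $A$, in any context. If $c$ is
final then $(\Step~k~\ov{c}) \equiv \ov{0}$. If the run reaches $c_{n}$ then
\begin{equation}\label{run}
((\Step^{n}~k)~\ov{c_{0}}) \equiv (k~\ov{c_{n}}).
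\end{equation}

\pf For $c = (q,m_{1},m_{2})$, the term $(\Step~k~\ov{c})$ reduces to
$t_{q}[r_{1} \la \ov{m_{1}}, r_{2} \la \ov{m_{2}}]$. If $c$ is final this is
$\ov{0}$. Otherwise it is convertible to $(k~\ov{c'})$, where $c'$ is the
successor of $c$. Indeed for $\mathsf{inc}$ this is immediate, and for
$\mathsf{dec}$ the iteration returns its initial value if $m_{i} = 0$ and the
value of the iterated constant function if $m_{i} > 0$. Using this $n$ times,
with $(\Step^{n-1}~k), \ldots, (\Step~k), k$ in the role of $k$, gives
(\ref{run}).

\section{The Undecidability of Matching in System $F$}

\head{Definition} Following \cite{Dowek}, a {\it matching problem on one natural
variable} is an equation $a = b$, with $a$ typed in the context $[x:\Nat]$ and
$b$ typed in the empty context. A {\it solution} is a term $u$ of type $\Nat$, in
any well-formed context $\gamma$, such that $a[x \la u] \equiv b$.

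\head{Proposition} (Unfolding.) Let $u$ have type $\Nat$ in $\gamma$, let
$f:A \ra A$ be closed and let $z:A$ be a fresh variable. There are a number $n$
and a neutral term $v:A$ such that $\It_{A}(u,z,f) \equiv (f^{n}~v)$.

\pf Take fresh variables $P:\Prop$, $y:P$ and $g:P \ra P$, and write the normal
form of $(u~P~y~g)$ as $(g^{n}~e)$ with $n$ maximal. The term $e$ is normal and
its type is the variable $P$, which rules out abstractions, products and sorts.
Hence $e = (w~e_{1}~\ldots~e_{j})$ for a variable $w$. Typing excludes $w = P$.
If $w = g$, typing forces $j = 1$, against the maximality of $n$. So $w$ is $y$
or a variable of $\gamma$, and $v = e[P \la A, y \la z, g \la f]$ is neutral.
Applying this substitution to $(u~P~y~g) \equiv (g^{n}~e)$ gives the result.

\head{Theorem} In system $F$, it is undecidable whether a matching problem on one
natural variable has a solution.

\pf Given a machine, we construct the problem
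$$\lambda z:A.\,(\It_{A}(x,z,\Step)~\ov{c_{0}}) ~=~ \lambda z:A.\,\ov{0}.$$
If the run reaches a final configuration $c_{n}$ then $\ov{n+1}$ is a solution,
by (\ref{iter}) and
$$((\Step^{n+1}~z)~\ov{c_{0}}) \equiv (\Step~z~\ov{c_{n}}) \equiv \ov{0}.$$
If the run is infinite, let $u$ be any term of type $\Nat$. Unfolding and
(\ref{run}) give a number $n$ and a neutral term $v$ with
$$(\It_{A}(u,z,\Step)~\ov{c_{0}}) \equiv ((\Step^{n}~v)~\ov{c_{0}})
\equiv (v~\ov{c_{n}}).$$
The last term is neutral, hence not convertible to $\ov{0}$, and $u$ is not a
solution. Thus the problem has a solution exactly when the machine halts.

\head{Remark} The proof applies word for word to the four polymorphic systems of
the cube. They contain system $F$ and satisfy the theorem of Section 1
\cite{Barendregt}, and in each of them a variable $P$ is convertible neither to a
product nor to a sort, which is all that unfolding requires. The proof is also
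unchanged modulo $\beta\eta$ (see \cite{Geuvers} for confluence), since
$\eta$-reduction preserves neutral terms and $\ov{0}$ is $\eta$-normal.

\section{The Undecidability of Matching in System $T$}

\head{Definition} System $T$ is simply typed $\lambda$-calculus with a base type
$\Nat$, constants $O:\Nat$, $S:\Nat \ra \Nat$ and
$R_{U}:U \ra (\Nat \ra U \ra U) \ra \Nat \ra U$ for every type $U$, and the
additional rules
$$(R_{U}~t~h~O) \rhd t, \qquad (R_{U}~t~h~(S~r)) \rhd (h~r~(R_{U}~t~h~r)).$$
We put $\ov{n} = (S^{n}~O)$ and
$\It_{U}(u,t,f) = (R_{U}~t~(\lambda y:\Nat.f)~u)$ with $y$ fresh. The definition
of neutral terms gets one more clause: $(R_{U}~t~h~v)$ is neutral whenever $v$
is.

\vspace{8pt}
The theorem of Section 1 holds in system $T$ \cite{GLT}. So does (\ref{iter}),
and with it all of Section 2. A neutral term is not a redex, and by induction
its reducts are neutral. So again it is not convertible to $\ov{0}$.

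\head{Proposition} The unfolding proposition holds in system $T$.

\pf First, a normal term of type $\Nat$ is $O$, or of the form $(S~r)$, or
neutral. This is clear unless its head is a recursor. In that case the recursor
has at least three arguments. The third has type $\Nat$ and, by normality, is
neither $O$ nor of the form $(S~r)$. By induction it is neutral, and so is the
whole term.

The normal form of $u$ is therefore $(S^{n}~e)$ with $e = O$ or $e$ neutral. We
have $\It_{A}(u,z,f) \equiv (f^{n}~\It_{A}(e,z,f))$. Take $v = z$ in the first
case and $v = \It_{A}(e,z,f)$ in the second.

\head{Theorem} In system $T$, it is undecidable whether a matching problem on one
natural variable has a solution.

\pf The equation and the proof are those of the theorem of Section 3.

\head{Remark} Here the unknown is of first order. As in \cite{Dowek}, we may add
$\eta$-reduction, provided the theorem of Section 1 still holds. Under the same
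proviso, the proof covers the systems of the cube with inductive types
\cite{CoqPau} including $\Nat$, and intensional Martin-L\"of type theory
\cite{MartinLof}. There we call neutral any elimination whose principal argument
is neutral. The induction above shows that a normal term of an inductive type is
neutral or headed by a constructor of that type, and the rest is unchanged.

\section{Calculi with a Fair Representation}

The conclusion of \cite{Dowek} states an abstract variant, in which the
representation theorem and the test for numerals are hypotheses. For
completeness we derive it too from the halting problem. The pairing argument is
Dowek's.

\head{Proposition} Consider a confluent and normalizing extension of simply typed
$\lambda$-calculus, with distinct closed normal numerals $\ov{n}:\Nat$. Assume
that primitive recursive functions are effectively representable, and that there
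is a closed term $t:\Nat \ra \Nat$ such that $(t~u) \equiv \ov{0}$ exactly when
$u$ is convertible to a numeral. Then matching on one natural variable is
undecidable.

\pf Given a machine, extend its run by repeating the final configuration, if
any. The three components of $c_{n}$ are defined by simultaneous recursion on
$n$ from successor, predecessor and case distinctions. So the function that is
$0$ when $c_{n}$ is final and $1$ otherwise is primitive recursive, and we can
compute a term $H$ representing it. With $g:\Nat \ra \Nat \ra \Nat$, consider
$$\lambda g.\,(g~(t~x)~(H~x)) ~=~ \lambda g.\,(g~\ov{0}~\ov{0}).$$
Applying both sides to the two projections shows that $u$ is a solution exactly
when $(t~u) \equiv \ov{0}$ and $(H~u) \equiv \ov{0}$, that is, when
$u \equiv \ov{n}$ with $c_{n}$ final.

\section*{Conclusion}

In systems $F$ and $T$, undecidability follows from one property of the type
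$\Nat$: each of its terms applies a function finitely many times to a neutral
term. There is no need to exclude solutions that are not numerals, and our
equation does have some: if $c_{n}$ is final, $(S^{n+1}~w)$ is a solution for a
variable $w$. It is enough that the result $\ov{0}$ can come only from a
$\mathsf{halt}$ instruction.

\begin{thebibliography}{99}

\bibitem{Barendregt} H. Barendregt, Lambda calculi with types, {\it Handbook of
Logic in Computer Science}, vol.~2, Oxford University Press, 1992.

\bibitem{CoqPau} Th. Coquand, Ch. Paulin, Inductively defined types,
{\it COLOG-88}, Lecture Notes in Computer Science 417, Springer, 1990.

\bibitem{Dowek} G. Dowek, The undecidability of pattern matching in calculi where
primitive recursive functions are representable, {\it Theoretical Computer
Science} 107 (1993); arXiv:2306.05876.

\bibitem{Handbook} G. Dowek, Higher-order unification and matching,
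{\it Handbook of Automated Reasoning}, Chapter 16, Elsevier, 2001.

\bibitem{Dudenhefner} A. Dudenhefner, Mechanized undecidability of higher-order
beta-matching (extended version), arXiv:2602.02091, 2026; conference version in
{\it FSCD 2025}, LIPIcs 337.

\bibitem{Geuvers} H. Geuvers, The Church-Rosser property for
$\beta\eta$-reduction in typed lambda calculi, {\it Logic in Computer Science},
1992, 453--460.

\bibitem{GLT} J.-Y. Girard, Y. Lafont, P. Taylor, {\it Proofs and Types},
Cambridge University Press, 1989.

\bibitem{Kobayashi} N. Kobayashi, On decidable and undecidable extensions of
simply typed lambda calculus, arXiv:2411.06086.

\bibitem{Loader} R. Loader, Higher order $\beta$ matching is undecidable,
{\it Logic Journal of the IGPL} 11 (2003).

\bibitem{MartinLof} P. Martin-L\"of, An intuitionistic theory of types,
{\it Twenty-Five Years of Constructive Type Theory}, Oxford University Press,
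1998.

\bibitem{Minsky} M. Minsky, {\it Computation: Finite and Infinite Machines},
Prentice-Hall, 1967.

\bibitem{Stirling} C. Stirling, Decidability of higher-order matching,
{\it Logical Methods in Computer Science} 5 (2009); arXiv:0907.3804.

\end{thebibliography}

\end{document}
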